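\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Q{\mathcal{Q}}
\newcommand\Y{\mathbf{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Least Maximal Leakage of First-Order Masking\\
with Shares of the Size of the Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order masking splits a secret with $M$ values into two shares. Over an
Abelian group, Mrs.\ Gerber's lemma for min-entropy allows the maximal leakage
of the secret to be as large as that of one share, and no group does better.
We determine how far this can be improved by any perfect two-share scheme whose
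shares also take $M$ values and leak independently. Such schemes are given by
quasigroups. If each share leaks $\ell$ bits, where $\ell$ and
$\frac12\log_2M-\ell$ tend to infinity, the least worst-case leakage of the
secret is $\log_2\ell-\log_2\log_2\ell+1+o(1)$ bits, against $\ell-o(1)$ in
every group. The lower bound is an attack on all schemes, and the matching scheme
is obtained by the probabilistic method. We also find the optimum within an
additive constant at all leakage levels, and rule out any product bound with a
constant independent of $M$. For uniform shares in the same quasigroup,
conditional min-entropies add until they reach $\log M$, up to a loss of
$O(\log\log M)$ per share. An explicit quasigroup achieves a vanishing loss for
two shares at any fixed entropy rate below $1/7$.
\end{abstract}

\section{Introduction}

Masking protects a secret against side-channel attacks by storing it as $d+1$
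random shares. Its value depends on how much less the secret leaks than the
shares do. Maximal leakage gives a demanding measure of this. It bounds the gain
in the probability of guessing any function of the secret, whatever the
prior~\cite{IWK}.

When the secret is the sum of its shares, the question is one of information
combining. Mrs.\ Gerber's lemma of Wyner and Ziv~\cite{WZ} answers it for the
Shannon entropy of bits. Jog and Anantharam~\cite{JA} treated Abelian groups of
order $2^n$, and Roullet and Rioul~\cite{RR} recently disproved their conjecture
for general Abelian groups. For order $2^n$ and weak leakage, the lemma bounds
the mutual information on the secret by a product over the shares, with a
constant independent of the group size~\cite{Cosade}.

Hirche~\cite{Hirche} studied R\'enyi entropies of bits. B\'eguinot, Liu, Rioul,
Cheng and Guilley~\cite{Source} then proved a Mrs.\ Gerber's lemma for
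min-entropy in every finite Abelian group. Their work is the closest to ours. For
two shares their bound is optimal, yet it guarantees at most one bit of entropy
beyond that of the better protected share. At high noise, their product bound
carries a factor $M-1$ for odd $d$, where $M$ is the group order. They observe
that masking of odd order may thus be useless in the worst case, and they suggest
looking for better inequalities in groups of prime order.

The choice of the group has been studied from several sides. Sharp rearrangement
inequalities are known in $\mathbb{Z}_p$~\cite{MWW} and
$\mathbb{Z}_2^n$~\cite{HRY}. Prime order improves noise amplification as the
number of shares grows~\cite{DFS,FMMOS}, and quasirandom groups mix products of
three factors~\cite{Gowers}. None of this helps the maximal leakage of two
shares, because the bad example exists in every group
(Proposition~\ref{prop:group}). Leakage-resilient encodings~\cite{DDV,CKOS} avoid
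it by making the shares longer than the secret. The lower bound on share size of
Nielsen and Simkin~\cite{NS} is void when all shares are needed for
reconstruction. To our knowledge, it was not known whether any two-share scheme
can beat groups in maximal leakage without longer shares.

\subsection*{Contributions}

We optimize over all perfect two-share schemes in which the secret and each share
take $M$ values, under independent leakage of the shares. Let each share have
maximal leakage at most $\ell$, in nats. In every group the worst-case leakage of
the secret is $\ell$, up to rounding. We prove that the optimum over all schemes
is
\begin{equation}\label{eq:intro1}
\ln\frac{2\ell}{\ln\ell}+o(1)
\qquad(\ell\to\infty,\ e^{2\ell}/M\to0),
\end{equation}
and, at high noise,
\begin{equation}\label{eq:intro2}
(2+o(1))\,\ell^2\,\frac{\ln(1/\ell)}{\ln\ln(1/\ell)}
\qquad(\ell\to0,\ M\ell^2\to\infty).
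\end{equation}
For each $M$, a single nonassociative scheme attains both. It is also optimal
within an additive constant for all pairs of leakage levels. Thus the failure of
first-order masking found in~\cite{Source} is largely due to the group law, but a
logarithmic part of it survives in every scheme. The optimal scheme is not
explicit. We give an explicit one that is asymptotically optimal when each share
retains a fixed fraction of its entropy below $1/7$.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:lower} constructs
leakages that work against every scheme. Section~\ref{sec:upper} gives the
matching scheme, then treats $d+1$ shares, high noise and the explicit
construction. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Framework and Notations}

Information is measured in nats, and $\Q$ is a set of $M\ge2$ elements. A channel
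on $\Q$ with densities $w(y|x)$ has maximal leakage~\cite{IWK}
\[
I_\infty(X;Y)=\ln\int\max_x w(y|x)\,d\mu(y).
\]
For uniform $X$ this equals $\ln M-H_\infty(X|Y)$, where $e^{-H_\infty(X|Y)}$ is
the best probability of guessing $X$ from $Y$.

\begin{definition}[Quasigroup]
An operation $\circ$ on $\Q$ is a quasigroup if its table is a Latin square. That
is, writing the \emph{symbol} $x_0\circ x_1$ in the \emph{cell} at row $x_0$ and
column $x_1$, every symbol occurs once in each row and once in each column.
\end{definition}

A \emph{perfect two-share scheme} assigns to each secret $z\in\Q$ a distribution
$P_z$ on $\Q^2$. The supports must be disjoint, and neither marginal may depend
on $z$. The following fact is standard; Appendix~\ref{app:ideal} recalls its
proof.

\begin{proposition}\label{prop:ideal}
The perfect two-share schemes are exactly those in which $P_z$ is uniform on
$\{(x_0,x_1):x_0\circ x_1=z\}$ for some quasigroup $\circ$.
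\end{proposition}

Accordingly, $X_0,X_1$ are independent and uniform, and $X=X_0\circ X_1$. The
attacker sees $\Y=(Y_0,Y_1)$, where $Y_i$ is the output of a channel $w_i$ with
input $X_i$. The two channels act independently. They may differ and may depend on
$\circ$. We have
\begin{equation}\label{eq:leak}
e^{I_\infty(X;\Y)}=\frac1M\iint\max_z\!\!\sum_{x_0\circ x_1=z}\!\!
w_0(y_0|x_0)\,w_1(y_1|x_1).
\end{equation}

\begin{definition}[Worst-Case Leakage]
For $\ell_0,\ell_1\ge0$, let $F_\circ=F_\circ(\ell_0,\ell_1)$ be the supremum of
$I_\infty(X;\Y)$ over all channels with $I_\infty(X_i;Y_i)\le\ell_i$. Throughout,
\[
L_i=e^{\ell_i},\qquad s=\ell_0+\ell_1,\qquad \rho=L_0L_1/M .
\]
\end{definition}

For $\ell_0,\ell_1\le\ln M$, every quasigroup satisfies
\begin{equation}\label{eq:trivial}
\max\{1,\rho\}\le e^{F_\circ}\le\min\{L_0,L_1\}.
\end{equation}
For the upper bound, replace one $w_i$ in~\eqref{eq:leak} by its maximum over the
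input. For the lower bound, take erasure channels of leakage exactly $\ell_i$ and
guess each share.

Let $W$ be Lambert's function: for $u\ge0$, $\lambda=e^{W(u)}$ is the solution
$\lambda\ge1$ of $\lambda\ln\lambda=u$. It satisfies
$W(u)=\ln u-\ln\ln u+o(1)$ as $u\to\infty$, and
\begin{equation}\label{eq:W}
W(u)\le W(au)\le W(u)+\ln a\qquad(a\ge1).
\end{equation}

\subsection{Maximal Leakage and Random Lists}

For $A,B\subseteq\Q$, let $N_z(A,B)$ count the cells of $A\times B$ with symbol
$z$, and let $N(A,B)=\max_zN_z(A,B)$.

\begin{lemma}[List Representation]\label{lem:list}
For all $\ell_0,\ell_1\ge0$,
\begin{equation}\label{eq:list}
e^{F_\circ}=\rho\,\max\E\,N(A_0,A_1),
\end{equation}
where the maximum is over independent random sets $A_0,A_1\subseteq\Q$ such that
$\P(x\in A_i)=1/L_i$ for all $x$.
\end{lemma}
\begin{IEEEproof}
The maximum exists by compactness. Given channels $w_i$, choose functions
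$m_i\ge\max_xw_i(\cdot|x)$ with integral $L_i$. Independently draw $y_i$ with
density $m_i/L_i$ and $U_i$ uniform on $[0,1]$, and put
\[
A_i=\{x:w_i(y_i|x)\ge U_i\,m_i(y_i)\}.
\]
Then $\P(x\in A_i|y_i)=w_i(y_i|x)/m_i(y_i)$, so $\P(x\in A_i)=1/L_i$.
Expression~\eqref{eq:leak} becomes
$\rho\,\E\max_z\E[N_z(A_0,A_1)|y_0,y_1]$, which is at most
$\rho\,\E N(A_0,A_1)$.

Conversely, given the lists, let $w_i(A|x)=L_i\P(A_i=A)1_{x\in A}$. These channels
have maximal leakage at most $\ell_i$, and for them~\eqref{eq:leak} equals
$\rho\,\E N(A_0,A_1)$.
\end{IEEEproof}

A \emph{strategy} consists of maps $f_i:\Q\to\{1,\dots,n_i\}$ and a decoder $g$.
It \emph{wins} the cell $(x_0,x_1)$ if $g(f_0(x_0),f_1(x_1))=x_0\circ x_1$. Let
$D(n_0,n_1)$ be the largest number of cells won by a strategy, divided by $M$. A
map with $n_i$ values has maximal leakage at most $\ln n_i$, so
\begin{equation}\label{eq:det}
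D(n_0,n_1)\le e^{F_\circ}\qquad\text{if }n_0\le L_0,\ n_1\le L_1.
\end{equation}
Rejection sampling, as used in channel simulation~\cite{HJMR}, gives a near
converse.

\begin{lemma}[Reduction to Strategies]\label{lem:sample}
For every $\theta>0$,
\[
(1-e^{-\theta})^2\,e^{F_\circ}\le
D(\lceil\theta L_0\rceil,\lceil\theta L_1\rceil).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sample}.\end{IEEEproof}

\subsection{Mrs.\ Gerber's Lemma in Groups}

Write $h_i=H_\infty(X_i|Y_i)$.

\begin{theorem}[B\'eguinot et al.~{\cite[Thm.~6]{Source}}]\label{thm:source}
Let $\circ$ be an Abelian group law, $p=e^{-h_0}$, $q=e^{-h_1}$ and
$k=\max\{\lfloor1/p\rfloor,\lfloor1/q\rfloor\}$. Then $e^{-H_\infty(X|\Y)}$ is at
most $kpq+(1-kp)(1-kq)$ if $\frac1{k+1}\le p,q\le\frac1k$, and at most
$\min\{p,q\}$ otherwise.
\end{theorem}

For $p=q=1/k$ the bound shows no gain from masking. Its tightness there does not
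require commutativity.

\begin{proposition}\label{prop:group}
In every group of order $M$, for $0\le\ell\le\ln M$,
\[
\ell\ge F_\circ(\ell,\ell)\ge\ln\frac{M}{\lceil Me^{-\ell}\rceil}
\ge\ell-\frac{e^\ell}{M}.
\]
\end{proposition}
\begin{IEEEproof}
Take a set $S$ of size $k=\lceil Me^{-\ell}\rceil$ and independent uniform
elements $a,b$. The lists $A_0=aS$ and $A_1=S^{-1}b$ contain each point with
probability $k/M\ge e^{-\ell}$. The symbol $ab$ occurs $k$ times in
$A_0\times A_1$. Lemma~\ref{lem:list} with $L_i=M/k$ gives $e^{F_\circ}\ge M/k$.
The upper bound is~\eqref{eq:trivial}.
\end{IEEEproof}

\section{Leakage Against Any Quasigroup: Lower Bounds}\label{sec:lower}

\subsection{An Attack Using Colors and Tables}

Associativity made every list $aS$ match every list $S^{-1}b$. A weaker match is
possible in any Latin square. Each share leaks a short hash of itself, together
with a table of guesses indexed by the hash of the other share. The two shares
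divide the table between them, which accounts for the factor $2$
in~\eqref{eq:intro1}. Labeling a vertex by its color and a table of its edges to
other colors is familiar from homomorphisms of edge-colored graphs~\cite{AM}.

\begin{theorem}[Table Attack]\label{thm:table}
Let $\ell_0,\ell_1\le\ln M$, and let $c\ge3$ be an integer such that
\begin{equation}\label{eq:cond}
c\le\min\{L_0,L_1\},\qquad(c+4)\ln(2ec)\le s .
\end{equation}
Then $e^{F_\circ}\ge c-2$ for every quasigroup. Deterministic leakage functions
suffice.
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:cond}, the two integers $\lfloor(\ell_i-\ln c)/\ln(2ec)\rfloor$ are
nonnegative, and their sum is at least $s/\ln(2ec)-4\ge c$. Hence we can write
$c=c_0+c_1$ with integers $c_i\ge0$ such that
\begin{equation}\label{eq:budget}
c\,(2ec)^{c_i}\le L_i .
\end{equation}
Also $M^2\ge e^s\ge(2c)^4$, so $M\ge4c^2$.

Number the symbols $1,\dots,M$. Give each row and each column an independent
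uniform color in $\mathbb{Z}_c$. Say that a pair $(a,b)$ of a row color and a
column color is \emph{owned} by share $0$ if $b-a\in\{0,\dots,c_0-1\}$, and by
share $1$ otherwise.

Consider a row of color $a$. Let $\tau_b$ be its smallest symbol in a column of
color $b$, with $\tau_b=\infty$ if there is none. The \emph{table} of the row
lists the $c_0$ numbers $\tau_b$ for which share $0$ owns $(a,b)$. The row is
\emph{good} if these numbers have sum at most $2cc_0$. Share $0$ leaks the color
and the table of its row, and uses the all-ones table if the row is not good.
Share $1$ does the same with columns and $c_1$. The decoder reads the two colors
and outputs the corresponding entry in the owner's table.

There are $\binom{2cc_i}{c_i}\le(2ec)^{c_i}$ tuples of $c_i$ positive integers
with sum at most $2cc_i$. By~\eqref{eq:budget}, share $i$ leaks one of at most
$L_i$ values. Every table entry of a good row or column wins the cell where that
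entry occurs. These cells are distinct, since each pair of colors has one owner.

It remains to show that most rows are good when $c_0\ge1$. Fix a row and its
color. Read in the order of the symbols of this row, the column colors are
i.i.d.\ uniform. Extend them to an infinite i.i.d.\ sequence, and let $\sigma_b$
be the first position of color $b$. It is geometric, with mean $c$ and variance at
most $c^2$. For $b\ne b'$ and $0\le j\le j'$,
\begin{align*}
\P(\sigma_b>j,\ \sigma_{b'}>j')
&=(1-\tfrac2c)^j(1-\tfrac1c)^{j'-j}\\
&\le(1-\tfrac1c)^{j+j'} .
\end{align*}
Summing over all $j,j'\ge0$ gives $\E\sigma_b\sigma_{b'}\le c^2$, so the
covariances are nonpositive. By Chebyshev's inequality, the $c_0$ relevant
$\sigma_b$ have sum at most $2cc_0$ with probability at least $1-1/c_0$. In that
case they are all at most $M$, so they equal the $\tau_b$ and the row is good.

On average, therefore, the table of a row wins at least $c_0-1$ cells. This also
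holds when $c_0=0$. Likewise, the table of a column wins at least $c_1-1$ cells on
average. Some coloring thus wins at least $M(c-2)$ cells, and~\eqref{eq:det}
concludes.
\end{IEEEproof}

\subsection{An Attack Using Random Lists}

Once $\rho\ge1$, the decoder can also exploit chance repetitions of a symbol in
$A_0\times A_1$, as in the maximum load of balls in bins.

\begin{theorem}[List Attack]\label{thm:lists}
Let $\ell_0,\ell_1\le\ln M$ and $\rho\ge1$. For every quasigroup,
\[
e^{F_\circ}\ge\tfrac1{160}\min\{L_0,\,L_1,\,e^{W(\rho\ln M)}\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lists}.\end{IEEEproof}

\section{Mrs.\ Gerber's Lemma for Min-Entropy in an Optimal Quasigroup}
\label{sec:upper}

\subsection{The Optimal Bound for Two Shares}

We use the existence of spread distributions on Latin squares, proved
independently by Keevash~\cite{Keevash} and by Jain and Pham~\cite{JP}. The
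following is \cite[Thm.~1.1]{Keevash} for the complete bipartite graph.

\begin{theorem}[Spread Latin Squares~\cite{Keevash,JP}]\label{thm:spread}
There is an absolute constant $K\ge1$ with the following property. For every $M$
there is a random Latin square of order $M$ such that, for every $t$, any $t$
distinct cells contain any prescribed symbols with probability at most $(K/M)^t$.
\end{theorem}

We combine it with a count of strategies, in the manner of the classical argument
for random two-source extractors~\cite{CG}. This shows that the two attacks above
are essentially the best possible. Define
\begin{equation}\label{eq:Phi}
\Phi=\min\bigl\{\ell_0,\ \ell_1,\ W\bigl(s(1+\rho)\bigr)\bigr\}.
\end{equation}

\begin{theorem}[Optimal Bound]\label{thm:main}
There are an absolute constant $C$ and, for each $M\ge2$, a quasigroup $\diamond$
of order $M$ such that, for all $\ell_0,\ell_1\in[0,\ln M]$,
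\begin{align}
F_\diamond&\le\Phi+C,\label{eq:up}\\
F_\circ&\ge\Phi-C\quad\text{for every quasigroup $\circ$ of order $M$.}
\label{eq:low}
\end{align}
If $\min\{\ell_0,\ell_1\}\to\infty$ and $\rho\to0$, both inequalities hold with
$o(1)$ in place of $C$, uniformly in $\circ$.
\end{theorem}

Taking $\ell_0=\ell_1$ gives~\eqref{eq:intro1}.

\begin{IEEEproof}
We first construct $\diamond$. Put $\kappa=eK$. For integers $n_0,n_1\ge1$, let
\[
u=1+\ln(n_0n_1)+\frac{n_0n_1\ln M}{M},\qquad
\lambda=\kappa\,e^{W(u/\kappa)} .
\]
Thus $\lambda>\kappa$ and $\lambda\ln(\lambda/\kappa)=u$. Draw the square of
Theorem~\ref{thm:spread}. A fixed strategy prescribes one symbol for each cell.
The probability that it wins at least $t=\lceil\lambda M\rceil$ cells is therefore
at most
\[
\binom{M^2}{t}\Bigl(\frac KM\Bigr)^t\le\Bigl(\frac{\kappa M}{t}\Bigr)^t
\le\Bigl(\frac\kappa\lambda\Bigr)^{\lambda M}=e^{-uM}.
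\]
There are $(n_0n_1)^MM^{n_0n_1}=e^{(u-1)M}$ strategies. Summing also over
$n_0,n_1\le M$, the total failure probability is at most $M^2e^{-M}<1$. Hence some
quasigroup $\diamond$ satisfies
\begin{equation}\label{eq:D}
D(n_0,n_1)\le\kappa\,e^{W(u/\kappa)}
\end{equation}
for all $n_0,n_1\le M$. It then does so for all $n_0,n_1$, because increasing
$n_i$ beyond $M$ leaves $D$ unchanged and increases $u$.

Next we prove the upper bounds. Let $\theta\ge1$ and
$n_i=\lceil\theta L_i\rceil\le2\theta L_i$. Since
$\rho\ln M=\rho s-\rho\ln\rho\le\rho s+1/e$,
\[
u\le1+2\ln(2\theta)+s+4\theta^2\rho\ln M\le s+4\theta^2(1+\rho s).
\]
Lemma~\ref{lem:sample} and~\eqref{eq:D} give
\begin{equation}\label{eq:theta}
F_\diamond\le\ln\frac{\kappa}{(1-e^{-\theta})^2}
+W\Bigl(\frac{s+4\theta^2(1+\rho s)}{\kappa}\Bigr).
\end{equation}
For $\theta=1$, the argument of $W$ is at most $8\max\{1,s(1+\rho)\}$. With
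\eqref{eq:W} and~\eqref{eq:trivial}, this proves~\eqref{eq:up}. If $s\to\infty$
and $\rho\to0$, let $\theta\to\infty$ so slowly that $\theta^2(1/s+\rho)\to0$. The
right side of~\eqref{eq:theta} is then $\ln s-\ln\ln s+o(1)$, as $\kappa$ cancels.
This equals $W(s(1+\rho))+o(1)$, and~\eqref{eq:trivial} gives the refined upper
bound.

Finally we prove the lower bounds. Put $\nu=e^{W(s)}$ and
$c=\lfloor\min\{L_0,L_1,\nu/6\}\rfloor$. If $c\ge3$, then $c+4$ and $2ec$ are both
at most $\nu$, so~\eqref{eq:cond} holds. In all cases, Theorem~\ref{thm:table}
and~\eqref{eq:trivial} yield
\[
e^{F_\circ}\ge\max\{1,c-2\}\ge\frac{c+1}4\ge\frac{\min\{L_0,L_1,\nu\}}{24}.
\]
By~\eqref{eq:W}, this proves~\eqref{eq:low} when $\rho\le1$. When $\rho\ge1$ we
have $s(1+\rho)\le4\rho\ln M$, so~\eqref{eq:low} follows from
Theorem~\ref{thm:lists} and~\eqref{eq:W}.

For the refinement, fix $\eta\in(0,1)$ and take instead
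$c=\lfloor\min\{L_0,L_1,(1-\eta)\nu\}\rfloor$. Then $c\to\infty$,
and~\eqref{eq:cond} holds eventually because $\nu\ln\nu=s$. Since $\rho\to0$, we
get $F_\circ\ge\Phi+\ln(1-\eta)-o(1)$. Let $\eta\to0$.
\end{IEEEproof}

\begin{remark}
Suppose a $b$-bit secret has two $b$-bit shares, each leaking $b/2$ bits. In any
group, the probability of guessing the secret can grow by a factor of at least
$2^{b/2-1}$. With $\diamond$ the factor is $O(b/\log b)$, and this order is
optimal. The linear bound of \cite[Thm.~3]{Source} does not use the group law. It
therefore limits the success of key recovery from $m$ traces by
$\ln(M\P_s)\le m(\Phi+C)$.
\end{remark}

\begin{remark}
Independent leakage is essential. Suppose $Y_1$ may depend on $Y_0$. Color the
rows at random with $c\le M$ colors, and let $Y_0$ be the color of $X_0$. Let
$Y_1$ be a symbol $z\le c$ that occurs in column $X_1$ in a row of color $Y_0$, or
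$1$ if there is none. Guessing $Y_1$ wins at least $(1-1/e)cM$ cells on average.
Two adaptive leakages with $c$ values each thus give
$I_\infty(X;\Y)\ge\ln c-O(1)$ in every quasigroup.
\end{remark}

\subsection{Extension to $d+1$ Shares}

For Abelian groups, the lower bound on $H_\infty(X|\Y)$ in \cite[Thm.~7]{Source}
never exceeds $\max_ih_i+\ln2$. With $\diamond$, the maximum is replaced by the
sum.

\begin{theorem}[Additivity]\label{thm:add}
Let the pairs $(X_i,Y_i)$, $0\le i\le d$, be independent, with each $X_i$ uniform.
Let $X=(\cdots(X_0\diamond X_1)\cdots)\diamond X_d$, $\Y=(Y_0,\dots,Y_d)$ and
$h=\min\{\ln M,\sum_ih_i\}$. Then
\begin{equation}\label{eq:add}
h-d\,\bigl(W(\ln M)+C'\bigr)\le H_\infty(X|\Y)\le h
\end{equation}
for an absolute constant $C'$. For $d=1$, every quasigroup admits channels for
which $H_\infty(X|\Y)\le h-W(\ln M)+C'$.
\end{theorem}
\begin{IEEEproof}
The upper bound in~\eqref{eq:add} follows by guessing each share. For $d=1$,
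apply~\eqref{eq:up} with $\ell_i=\ln M-h_i$. As $s(1+\rho)\le4\max\{1,\rho\}\ln M$,
\eqref{eq:W} gives
\[
I_\infty(X;\Y)\le\ln\max\{1,\rho\}+W(\ln M)+C+\ln4 .
\]
This is the lower bound in~\eqref{eq:add}, since $\ln M-\ln\max\{1,\rho\}=h$. Each
partial product is uniform, and together with its leakages it is independent of
the next pair $(X_i,Y_i)$. The general case follows by induction, using $h_i\ge0$.

For the last claim, apply~\eqref{eq:low} with $\ell_0=\ell_1=\frac12\ln M$. Then
$h=\ln M$ and $\Phi\ge W(\ln M)-O(1)$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:source} is proved for each pair of posteriors and then averaged.
Theorem~\ref{thm:add} has no such unconditional version. Let $X_0$ be uniform on
$k$ rows, and let $X_1$ be uniform on the $k$ columns where these rows contain a
fixed symbol. Then $H_\infty(X_0\circ X_1)=\ln k$ in every quasigroup. The gain
arises because the posteriors of a uniform share must cover $\Q$ evenly, and under
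$\diamond$ most pairs of them cannot match.
\end{remark}

\subsection{The High Noise Regime}

Passing to complements, a common device for counting additive triples, exchanges
strong and weak leakage. For $\ell_i>0$, put $\varepsilon_i=L_i-1$ and
$\bar\ell_i=\ln(1+1/\varepsilon_i)$.

\begin{lemma}[Duality]\label{lem:dual}
For every quasigroup,
\[
e^{F_\circ(\ell_0,\ell_1)}-1=\varepsilon_0\varepsilon_1
\bigl(e^{F_\circ(\bar\ell_0,\bar\ell_1)}-1\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar L_i=e^{\bar\ell_i}$, so that $1/L_i+1/\bar L_i=1$. Complementation is a
bijection between the lists allowed in~\eqref{eq:list} for $\ell_i$ and those
allowed for $\bar\ell_i$. Each symbol occurs once in each row and column, so
$N(A_0^c,A_1^c)=M-|A_0|-|A_1|+N(A_0,A_1)$. Since $\E|A_i|=M/L_i$,
\[
\E N(A_0^c,A_1^c)-\frac{M}{\bar L_0\bar L_1}
=\E N(A_0,A_1)-\frac{M}{L_0L_1}.
\]
Maximize both sides, multiply by $\rho$, and use $L_i/\bar L_i=\varepsilon_i$.
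\end{IEEEproof}

\begin{theorem}[High Noise]\label{thm:noise}
If $0<\varepsilon_0,\varepsilon_1\le1/(M-1)$, every quasigroup has
\begin{equation}\label{eq:tiny}
e^{F_\circ(\ell_0,\ell_1)}-1=(M-1)\,\varepsilon_0\varepsilon_1 .
\end{equation}
If $\ell\to0$ and $M\ell^2\to\infty$, every group has $F_\circ(\ell,\ell)\sim\ell$,
whereas
\begin{equation}\label{eq:noise}
\min_\circ F_\circ(\ell,\ell)\sim F_\diamond(\ell,\ell)\sim
2\ell^2\,\frac{\ln(1/\ell)}{\ln\ln(1/\ell)},
\end{equation}
the minimum being over all quasigroups of order $M$.
\end{theorem}
\begin{IEEEproof}
In the first case $\bar\ell_i\ge\ln M$, so $e^{F_\circ(\bar\ell_0,\bar\ell_1)}=M$,
and Lemma~\ref{lem:dual} gives~\eqref{eq:tiny}. The claim on groups follows from
Proposition~\ref{prop:group}.

For~\eqref{eq:noise}, note that $\bar\ell=\ln(1/\ell)+o(1)\to\infty$ and
$e^{2\bar\ell}/M\to0$. By Theorem~\ref{thm:main}, both
$\min_\circ e^{F_\circ(\bar\ell,\bar\ell)}$ and $e^{F_\diamond(\bar\ell,\bar\ell)}$
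are asymptotic to $2\bar\ell/\ln\bar\ell$. By Lemma~\ref{lem:dual}, the
corresponding values of $e^{F(\ell,\ell)}-1$ are asymptotic to the right side
of~\eqref{eq:noise}. This tends to $0$, so $F\sim e^F-1$.
\end{IEEEproof}

By~\eqref{eq:tiny}, no scheme improves the first-order constant $M-1$ of
\cite[Thms.~8 and~10]{Source} as $\ell\to0$ with $M$ fixed. By~\eqref{eq:noise},
that constant can be replaced by a sublogarithmic function of $1/\ell$ once
$M\ell^2$ is large. However, no family of quasigroups of unbounded order satisfies
$F_\circ(\ell,\ell)=O(\ell^2)$ for small $\ell$, uniformly in $M$. The size-free
product bound for mutual information~\cite{Cosade} therefore has no first-order
analog for maximal leakage.

\subsection{An Explicit Quasigroup for Strong Leakage}

Let $n\ge3$ be odd, $\Q=\mathbb{F}_{3^n}^*/\{\pm1\}$ and $M=(3^n-1)/2$. Consider
Albert's twisted product~\cite{Albert}
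\[
z\star x=z^3x+zx^3=zx(z^2+x^2).
\]
It is additive in each argument. It has no zero divisors, because $-1$ is not a
square in $\mathbb{F}_{3^n}$. Hence it induces a Latin square on $\Q$. Share the
secret $X$ as a uniform mask $X_0$ and $X_1=X\star X_0$. This is multiplicative
masking~\cite{AG} with a nonassociative product. Its quasigroup is defined by
$x_0\circ x_1=z$ if and only if $z\star x_0=x_1$.

\begin{theorem}[Explicit Scheme]\label{thm:explicit}
For this scheme and any independent channels with $\delta=e^{4h_0+3h_1}/M\le1$,
\[
h_0+h_1-5\,\delta^{1/5}\le H_\infty(X|\Y)\le h_0+h_1 .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:explicit}.\end{IEEEproof}

The upper bound holds for every scheme, so this one is optimal up to $o(1)$ when
$\delta\to0$. For example, take $n=161$, which gives a secret of about $254$ bits.
If each share retains $32$ bits of conditional min-entropy, the secret retains
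more than $63.8$ bits. In any group of the same order it can be left with $32$.

\section{Conclusion and Perspectives}\label{sec:concl}

Leaving the class of groups reduces the worst-case maximal leakage of first-order
masking from $\ell$ to about $\ln\ell$ in the range of~\eqref{eq:intro1}, without
enlarging the shares. The table attack shows that no perfect scheme with shares of
that size can go further.

These results concern the encoding only, and we give no method for computing on
the shares. The constant in~\eqref{eq:up} comes from Theorem~\ref{thm:spread} and
is not evaluated, so we claim no numerical gain for $M=256$. It remains open to
find an explicit quasigroup attaining~\eqref{eq:intro1}, and to determine the
optimal loss in~\eqref{eq:add} for $d\ge2$.

\appendix

\subsection{Proof of Proposition~\ref{prop:ideal}}\label{app:ideal}

A quasigroup clearly gives a perfect scheme. Conversely, let $\mu_0,\mu_1$ be the
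common marginals of the $P_z$. A row of positive probability meets each of the $M$
disjoint supports. It has $M$ cells, so it meets each support exactly once, and
every column has positive probability. The same argument applies to the columns,
and shows that every row has positive probability. The supports thus form a Latin
square. For any cell, with $z=x_0\circ x_1$, we get
$\mu_0(x_0)=P_z(x_0,x_1)=\mu_1(x_1)$. All these numbers therefore equal $1/M$.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Let $A_0,A_1$ attain the maximum in~\eqref{eq:list}, and let
$n_i=\lceil\theta L_i\rceil$. Draw independent copies $A_i^1,\dots,A_i^{n_i}$ of
$A_i$. Let $f_i(x)$ be the index of the first copy containing $x$, or $1$ if there
is none. Let $g(j,j')$ be a most frequent symbol in $A_0^j\times A_1^{j'}$, with
ties broken by a fixed rule.

Condition on $A_0^j$ and $A_1^{j'}$, and consider one of the $N(A_0^j,A_1^{j'})$
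cells of their product with that symbol. With probability
$(1-1/L_0)^{j-1}(1-1/L_1)^{j'-1}$, neither its row nor its column lies in an
earlier copy. The cell is then won, and it is counted in this way for only one
pair $(j,j')$. Summing over $j,j'$, the expected number of cells won is at least
\[
\E N(A_0,A_1)\prod_{i=0}^1L_i\bigl(1-(1-1/L_i)^{n_i}\bigr),
\]
which is at least $Me^{F_\circ}(1-e^{-\theta})^2$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:lists}}\label{app:lists}

Transposing the square if needed, assume $L_0\ge L_1$. Then $L_0\ge\sqrt M$. Put
$\lambda=e^{W(\rho\ln M)}$ and
\[
k=\Bigl\lceil\frac M{L_0}\Bigr\rceil\le\frac{2M}{L_0},\qquad
t=\Bigl\lfloor\frac{\min\{L_1,\lambda\}}{8\rho}\Bigr\rfloor\le\frac k8 .
\]
If $t=0$, the claim follows from $e^{F_\circ}\ge\rho$. Assume $t\ge1$. Let $A_0$
be a uniform $k$-subset of $\Q$, and let $A_1$ contain each point independently
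with probability $1/L_1$. Lemma~\ref{lem:list}, with $M/k\le L_0$ in place of
$L_0$, gives
\begin{equation}\label{eq:half}
e^{F_\circ}\ge\frac{L_1}{k}\,\E N(A_0,A_1)\ge\frac\rho2\,\E N(A_0,A_1).
\end{equation}

Fix $A_0$. Let $S_z$ be the set of the $k$ columns where $z$ occurs in a row of
$A_0$. Then $N(A_0,A_1)=\max_z|S_z\cap A_1|$. Each column lies in exactly $k$ of
the $M$ sets $S_z$. By averaging, whenever $|U|\le M/2$, some $S_z$ has at least
$k/2$ points outside $U$. We can therefore greedily select at least
$M/(2k)\ge\sqrt M/4$ disjoint sets of size $\lceil k/2\rceil$, each contained in
some $S_z$.

Split each selected set into $t$ parts of size at least $k/(4t)$. Since
$k/L_1\ge1/\rho$, a part meets $A_1$ with probability at least
$1-e^{-1/(4t\rho)}\ge1/(8t\rho)$. A selected set thus contains at least $t$ points
of $A_1$ with probability at least
\[
(8t\rho)^{-t}\ge\lambda^{-\lambda/(8\rho)}=M^{-1/8}.
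\]
These events are independent, so
\[
\P\bigl(N(A_0,A_1)\ge t\bigr)\ge1-e^{-M^{3/8}/4}\ge\tfrac15 .
\]
By~\eqref{eq:half}, $e^{F_\circ}\ge\rho t/10\ge\min\{L_1,\lambda\}/160$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Form a bipartite graph between ordered pairs $\mathbf{x}=(x,x')$ of distinct rows
and ordered pairs $\mathbf{v}=(v,v')$ of distinct columns. Write
$\mathbf{x}\sim\mathbf{v}$ if $x\circ v=x'\circ v'$. Each $\mathbf{x}$ has $M$
neighbors, namely $(z\star x,z\star x')$ for $z\in\Q$. In a group, two pairs with
a common neighbor have all their neighbors in common. The twisted product behaves
very differently.

\begin{lemma}\label{lem:codeg}
Distinct pairs $\mathbf{x},\tilde{\mathbf{x}}$ have at most $8$ common neighbors.
\end{lemma}
\begin{IEEEproof}
Choose representatives in $\mathbb{F}_{3^n}^*$. A common neighbor gives nonzero
$z,\tilde z$ with $z\star x=\tilde z\star\tilde x$ and
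$z\star x'=\pm\tilde z\star\tilde x'$, after adjusting the sign of $\tilde z$. Fix
the remaining sign and absorb it into $\tilde x'$. It suffices to show that at most
$4$ classes $\pm z$ are then possible. The two equations read
\[
R\begin{pmatrix}z^3\\z\end{pmatrix}
=\tilde R\begin{pmatrix}\tilde z^3\\\tilde z\end{pmatrix},
\qquad R=\begin{pmatrix}x&x^3\\x'&x'^3\end{pmatrix},
\]
with $\tilde R$ defined likewise. Both matrices are invertible, because
$\det R=xx'(x'^2-x^2)$ and $x'\ne\pm x$. Write $\tilde R^{-1}R=(a_{ij})$. Then
$a_{11}z^3+a_{12}z=(a_{21}z^3+a_{22}z)^3$, that is,
\[
a_{21}^3z^9+(a_{22}^3-a_{11})z^3-a_{12}z=0 .
\]
If this polynomial is nonzero, it has at most $8$ nonzero roots. They come in
pairs $\pm z$, which gives at most $4$ classes.

Otherwise $a_{12}=a_{21}=0$ and $a_{11}=a_{22}^3$. The identity
$R=\tilde R\,\mathrm{diag}(a_{11},a_{22})$ gives
$(x,x')=a_{11}(\tilde x,\tilde x')$ and $a_{22}=a_{11}^3$. Hence
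$a_{11}^9=a_{11}$. As $n$ is odd, this forces $a_{11}=\pm1$, so
$\mathbf{x}=\tilde{\mathbf{x}}$ in $\Q^2$, a contradiction.
\end{IEEEproof}

We now use a weighted form of the K\H{o}v\'ari--S\'os--Tur\'an
argument~\cite{KST}. Put $k_i=e^{h_i}\ge1$. Lemma~\ref{lem:list} with $L_i=M/k_i$
provides independent lists such that $\P(x\in A_i)=k_i/M$ and
\begin{equation}\label{eq:ps}
e^{-H_\infty(X|\Y)}\le\frac{\E N(A_0,A_1)}{k_0k_1}.
\end{equation}

Let $\theta=\delta^{-1/5}\ge1$. By a fixed rule, cut $A_i$ into as few blocks as
possible of size at most $\lceil\theta k_i\rceil$. Since $\E|A_i|=k_i$, the
expected number of blocks is at most $1+1/\theta$. For an ordered pair of distinct
points, let $\pi_i$ be the probability that both lie in the same block of $A_i$.
Then $\pi_i\le k_i/M$. Each point of $A_i$ shares its block with at most
$\theta k_i$ others, so
\[
\|\pi_i\|_1\le\theta k_i^2,\qquad\|\pi_i\|_2^2\le\theta k_i^3/M .
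\]

The number $N(A_0,A_1)$ is at most the sum of $N(B_0,B_1)$ over all pairs of
blocks. The integer $r=N(B_0,B_1)$ satisfies $r\le1+r(r-1)/2$. Moreover, there are
at least $r(r-1)$ edges between pairs in $B_0$ and pairs in $B_1$. By independence
of the lists,
\[
\E N(A_0,A_1)\le\Bigl(1+\frac1\theta\Bigr)^2
+\frac12\sum_{\mathbf{x}\sim\mathbf{v}}\pi_0(\mathbf{x})\pi_1(\mathbf{v}).
\]
Lemma~\ref{lem:codeg} gives
\[
\sum_{\mathbf{v}}\Bigl(\sum_{\mathbf{x}\sim\mathbf{v}}\pi_0(\mathbf{x})\Bigr)^2
\le M\|\pi_0\|_2^2+8\|\pi_0\|_1^2\le9\theta^2k_0^4 .
\]
By the Cauchy--Schwarz inequality, the sum over edges is at most
$3\theta k_0^2\|\pi_1\|_2\le3\theta^{3/2}\delta^{1/2}=3\delta^{1/5}$. Therefore
\[
\E N(A_0,A_1)\le(1+\delta^{1/5})^2+\tfrac32\delta^{1/5}\le1+5\delta^{1/5}.
\]
With~\eqref{eq:ps}, this proves the lower bound. The upper bound follows by
guessing each share.\hfill\IEEEQED

\end{document}
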